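\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{propn}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cin}{\mathcal{N}}
\newcommand{\pp}[2]{#1{+}{+}#2}
\newcommand{\pref}{\vartriangleright}
\newcommand{\flip}{\leadsto}
\newcommand{\seq}[1]{\hookrightarrow_{#1}}
\newcommand{\Dom}{\mathrm{Dom}}

\title{Confining acyclic multi-set CI-nets:\\
PSPACE-completeness with three copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
CI-nets describe monotonic preferences over sets of goods. Diller and Hunter extended them to multi-sets and proposed to reason about the extension by confining all flips to one fixed multi-set. They asked how that multi-set should be chosen, and suggested that results on acyclic nets and on SCI-nets could carry over.

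We study nets that are acyclic, have no preconditions, and mention one good on each side of every statement. Suppose a good is given up in quantities of at most $p$ and received in quantities of at most $q$. If every good is allowed at least its $p+q-1$ copies, then confinement loses no comparison between the permitted multi-sets, and dominance is NP-complete. Our main result is that with one copy less, confined dominance is PSPACE-complete. This happens already with quantities at most three and three copies of each good. In general, with quantities at most $k$ and $c$ copies of each good, the problem is PSPACE-complete for $3\le c\le 2k-3$, and NP-complete for $k\ge2$ and $c\ge 2k-1$. We also show that dominance in ordinary CI-nets is PSPACE-complete for acyclic nets without preconditions and with at most three goods per statement.
\end{abstract}

\section{Introduction}

CI-nets \cite{BEL} belong to the family of preference languages that grew out of CP-nets \cite{CP}. A statement says that, other things being equal, one set of goods is better than another. In addition, more is better than less. One set dominates another if a sequence of worsening flips leads from the first to the second, and deciding this is PSPACE-complete. Bouveret, Endriss and Lang \cite{BEL} identify two well-behaved classes. Acyclic nets are always satisfiable. For SCI-nets, whose statements have no preconditions and compare one good with another, dominance is in P.

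Diller and Hunter \cite{DH} extended the language to multi-sets, so that one can prefer, say, two apples to three oranges. Their computational method is \emph{confined reasoning}: fix a multi-set $M$, allow only flips between sub-multi-sets of $M$, and translate the resulting question into one about an ordinary CI-net. They leave open how to find a small $M$ that loses no relevant comparison. For an acyclic example they obtain such an $M$ by multiplying quantities along the dependency graph, which in general gives exponential multiplicities. They also leave open the complexity of subclasses, remarking that the results for acyclic nets and SCI-nets may lift.

We examine both questions for nets that obey all of these restrictions at once, which we call \emph{exchange nets}. An exchange net is acyclic and has no preconditions, and each of its statements compares some copies of one good with some copies of another. If all quantities equal one, dominance is indeed in P. For arbitrary quantities, a simple scheduling argument replaces the exponential bound by $p+q-1$ copies of a good, where $p$ and $q$ are the largest quantities in which that good is given up and received. When $M$ allows this many copies of every good, confined dominance is in NP.

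Our main result is that this cannot be improved by a single copy, unless $\mathrm{NP}=\mathrm{PSPACE}$. For exchange nets with quantities at most three, dominance confined to three copies of each good is PSPACE-complete, even on instances where four copies are known to suffice. For quantities at most $k$, we prove PSPACE-completeness for every number $c$ of copies with $3\le c\le 2k-3$. Thus confinement, which is meant to make reasoning manageable, can turn a question in NP into one as hard as dominance in arbitrary CI-nets. Our classification by $k$ and $c$ is not complete: for $k\ge2$, the cases $c=2$ and $c=2k-2$ are only shown to be NP-hard and in PSPACE.

The proof has two parts. First, a good at its bound blocks the statements that produce it, so information can travel against the arcs of an acyclic net. This alone shows that dominance in ordinary CI-nets is PSPACE-complete for acyclic nets without preconditions and with three goods per statement, one more than in an SCI-net. The hardness result for precondition-free nets in \cite{BEL} is stated for satisfiable nets, and we know of no earlier version for acyclic ones. Second, an exchange net has no statement that consumes or produces two different goods, so it cannot directly synchronise anything. We build synchronisation from the remainders left by quantities that do not fit together, and enforce it with a valuation that is not additive in the copies of a good.

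The closest related results concern Petri nets. Without confinement, precondition-free dominance is a covering problem. For acyclic Petri nets, reachability is described by a system of linear equations over the natural numbers \cite{Murata} and is NP-complete \cite{Stewart}. Our scheduling argument combines that description with a buffer estimate of the kind used for synchronous dataflow \cite{ALP}. Mayr and Weihmann \cite{MW} proved PSPACE-completeness for weighted Petri nets in which each transition has at most one input and one output place; their nets have cycles and arbitrary weights. Bounded counters also give PSPACE-hardness with a single counter whose constants are written in binary \cite{FJ}, recently even without control states \cite{OneState}. Our nets are acyclic, and their quantities and bounds can all be at most three. We borrow the usual encoding of a space-bounded machine by tokens \cite{JLL,CEP}, and the idea of excluding losses by a conserved budget from work on lossy counter machines \cite{Sch}.

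The paper is organised as follows. Section~\ref{sec:back} recalls the formalism. Section~\ref{sec:cap} gives the bound on the number of copies, with examples showing its limits. Section~\ref{sec:hard} contains the hardness proofs. Section~\ref{sec:choose} draws the consequences for choosing a confining multi-set, and Section~\ref{sec:conc} lists open questions.

\section{Background: CI-nets over multi-sets}
\label{sec:back}

We need only the precondition-free part of the framework of \cite{DH}. Let $O$ be a finite set of goods. A multi-set $M$ gives each $o\in O$ a multiplicity $M(o)\in\mathbb N$. Sums and inclusions of multi-sets are taken good by good.

\begin{definition}[Statements and flips]
A \emph{statement} is an expression $P_1\pref P_2$, where $P_1,P_2$ are non-empty multi-sets with no good in common. A \emph{net} $\cin$ is a finite set of statements. A \emph{worsening flip} is either
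\begin{itemize}
\item a \emph{CI flip} $M'+P_1\flip M'+P_2$, where $P_1\pref P_2$ belongs to $\cin$, or
\item a \emph{drop} $M'\flip M''$, where $M''\subsetneq M'$.
\end{itemize}
We write $M_a\seq{\cin}M_b$ if a non-empty sequence of worsening flips leads from $M_a$ to $M_b$.
\end{definition}

As in \cite{DH}, $\pp{a}{p}$ stands for $p$ copies of $a$ on one side of a statement. We call $p$ a \emph{quantity}.

\begin{definition}[Confinement]
We write $M_a\seq{\cin,M}M_b$ if there is such a sequence all of whose members are contained in $M$. When $M$ consists of $c$ copies of every good, we write $\seq{\cin,c}$. The multi-set $M$ \emph{captures} $\cin$ for the pair $(M_a,M_b)$ if $M_a\seq{\cin}M_b$ implies $M_a\seq{\cin,M}M_b$.
\end{definition}

A precondition-free CI-net in the sense of \cite{BEL} is a net with all quantities equal to one, confined to one copy of each good.

\begin{definition}[Acyclic nets and exchange nets]
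The \emph{dependency graph} has an arc from $a$ to $b$ if some statement has $a$ on its left and $b$ on its right. A net is \emph{acyclic} if this graph is. An \emph{exchange net} is an acyclic net whose statements all have the form $\pp{a}{p}\pref\pp{b}{q}$.
\end{definition}

If the goods of an acyclic net are listed in topological order, every flip decreases the vector of multiplicities lexicographically. Such a net is therefore satisfiable, and its induced preference relation is $\seq{\cin}$.

\begin{definition}[Confined dominance]
For fixed $k,c\ge1$, an instance of $\Dom(k,c)$ consists of an exchange net $\cin$ with quantities at most $k$ and multi-sets $M_a,M_b$ with multiplicities at most $c$. The question is whether $M_a\seq{\cin,c}M_b$.
\end{definition}

Every confined dominance problem in this paper is in PSPACE, since the flips can be guessed one at a time.

A \emph{valuation} is a function $\Phi(M')=\sum_o\phi_o(M'(o))$ in which every $\phi_o$ is strictly increasing and $\phi_o(0)=0$. We repeatedly use the following observation. If no permitted CI flip increases $\Phi$, and $\Phi(M_a)=\Phi(M_b)$, then every flip of a sequence from $M_a$ to $M_b$ preserves $\Phi$. In particular, the sequence contains no drop.

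\begin{example}\label{ex:block}
Consider $\pp{a}{1}\pref\pp{b}{3}$ and $\pp{b}{2}\pref\pp{e}{1}$. Listing multiplicities in the order $a,b,e$, we have
\[
(2,0,0)\flip(1,3,0)\flip(1,1,1)\flip(0,4,1)\flip(0,2,2)\flip(0,0,3).
\]
Three copies do not capture the net for this pair. If copies of $a,b,e$ are worth $3,1,2$, both statements preserve value and both ends are worth six. So nothing may be dropped, and a sequence confined to three copies is stuck at $(1,1,1)$.
\end{example}

Finally, a \emph{splitting chain} and a \emph{merging chain} of length $L$ consist, respectively, of the statements
\[
\pp{u_i}{1}\pref\pp{u_{i-1}}{2}
\qquad\text{and}\qquad
\pp{v_{i-1}}{2}\pref\pp{v_i}{1}
\qquad(1\le i\le L).
\]
They work like binary counters. One copy of $u_L$ yields $2^L$ copies of $u_0$, one at a time on demand. Likewise, $2^L$ copies of $v_0$ arriving one at a time yield one copy of $v_L$, and fewer do not. Neither process needs more than two copies of any good.

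\section{Multi-sets that capture exchange nets}
\label{sec:cap}

Let $\cin$ be an exchange net. For a good $o$, let $p_o$ be its largest quantity on a left-hand side and $q_o$ its largest quantity on a right-hand side, each taken to be $1$ if there is none. Define
\[
M_\cin(o):=p_o+q_o-1 .
\]
The \emph{effect} of a statement $\sigma=P_1\pref P_2$ is the integer vector $\delta_\sigma=P_2-P_1$.

\begin{propn}\label{prop:cap}
Let $\cin$ be an exchange net, let $M\supseteq M_\cin$, and let $M_a,M_b\subseteq M$ be distinct. The following are equivalent:
\begin{enumerate}
\item[(i)] $M_a\seq{\cin}M_b$;
\item[(ii)] there are $f_\sigma\in\mathbb N$ with $M_a+\sum_{\sigma\in\cin}f_\sigma\delta_\sigma\ge M_b$;
\item[(iii)] $M_a\seq{\cin,M}M_b$.
\end{enumerate}
\end{propn}

\begin{proof}
Clearly (iii) implies (i), and counting CI flips shows that (i) implies (ii). Assume (ii). Make a list of \emph{moves} containing each statement $\sigma$ exactly $f_\sigma$ times, together with enough drops of a single copy to make the total effect $M_b-M_a$. We show that as long as moves remain, one of them can be executed within $M$.

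Let $M'\subseteq M$ be the current multi-set. A good $o$ \emph{can give} if each remaining move removes at most $M'(o)$ copies of it. It \emph{can receive} if each remaining move adds at most $M(o)-M'(o)$ copies. We have three facts.
\begin{enumerate}
\item[(a)] Every good can give or can receive, since either $M'(o)\ge p_o$ or $M'(o)+q_o\le M(o)$.
\item[(b)] A good that no remaining move adds can give, since its final multiplicity is non-negative.
\item[(c)] A good that no remaining move removes can receive, since its final multiplicity is at most $M(o)$.
\end{enumerate}
List the goods removed by remaining moves in topological order. The first can give, by (b). Let $a$ be the last one that can give, and choose a remaining move that removes $a$. If it is a drop, it can be executed. Otherwise it adds a later good $b$. If $b$ could not receive, it would be on the list by (c) and could give by (a), contrary to the choice of $a$. So the move can be executed.
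\end{proof}

\begin{corollary}\label{cor:np}
Dominance in exchange nets, either unconfined or confined to some $M\supseteq M_\cin$, is NP-complete. It is in P if all quantities equal one. Moreover, $\Dom(k,c)$ is NP-hard whenever $k,c\ge2$.
\end{corollary}

\begin{proof}
Condition (ii) is an integer linear program. With unit quantities it is a network flow problem.

For hardness, take a CNF formula in which every literal occurs in at most two clauses; satisfiability of such formulas is NP-hard \cite{Tovey}. Introduce a good for every variable, literal and clause. Include $\pp{a}{1}\pref\pp{\ell}{2}$ for each variable $a$ and each of its two literals $\ell$. Include $\pp{\ell}{1}\pref\pp{K}{1}$ whenever $\ell$ occurs in the clause $K$. The set of variables dominates the set of clauses exactly when the formula is satisfiable. Here $M_\cin(o)\le2$ for all $o$.
\end{proof}

The next two examples show that $M_\cin$ cannot be lowered, and that the restriction to one good per side is needed.

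\begin{example}
For any $p,q\ge1$, take $\pp{a}{1}\pref\pp{b}{q}$ and $\pp{b}{p}\pref\pp{e}{1}$. Then $(1,p-1,0)$ dominates $(0,q-1,1)$. The values $q,1,p$ exclude drops, so the first flip must produce $p+q-1$ copies of $b$.
\end{example}

\begin{example}\label{ex:exp}
Take splitting chains $u,u'$ and merging chains $v,v'$ of length $L\ge1$, and identify $v_L$ with $u'_L$. Add a good $e$ and the statements
\[
\pp{u_0}{1}\pref\pp{v_0}{1},\pp{e}{1}
\qquad\text{and}\qquad
\pp{u'_0}{1},\pp{e}{1}\pref\pp{v'_0}{1}.
\]
This acyclic net has $4L+4$ goods, and $\{u_L\}$ dominates $\{v'_L\}$. Drops are excluded by the values $1$ for $e$, $2^i$ for $v_i,u'_i$, and $2^{i+1}$ for $u_i,v'_i$. No copy of $e$ can be consumed before $v_L$ appears, and by then $2^L$ copies have been produced. Hence the exponential estimate of \cite{DH} cannot be replaced by a polynomial one for acyclic nets in general.
\end{example}

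\section{Hardness of confined reasoning}
\label{sec:hard}

We first fix a convenient hard problem. We reduce it to acyclic CI-nets, where the use of blocking is easiest to see. We then replace statements with several goods on one side by small exchange nets, which gives the main result, Proposition~\ref{prop:main}.

\subsection{Token games}

\begin{definition}[Token game]
A \emph{token game} has disjoint finite sets $Y$ of \emph{control places} and $X$ of \emph{data places}, and a set of \emph{rules} $t=(y,x\to y',x')$ with $y,y'\in Y$ and $x,x'\in X$. A \emph{marking} is a multi-set of places. The rule $t$ applies to a marking containing its \emph{inputs} $y,x$, and replaces them by its \emph{outputs} $y',x'$. A \emph{play} is a sequence of rule applications.
\end{definition}

\begin{lemma}\label{lem:game}
There is a PSPACE-complete language whose inputs can be mapped in polynomial time to a token game, distinct markings $\mu_0,\mu_1$, and a number $L$ in unary, with the following properties for $T=2^L$.
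\begin{enumerate}
\item[(i)] Both markings are sets. Each contains one control place, and they contain equally many data places.
\item[(ii)] If the input is accepted, some play of exactly $T$ steps leads from $\mu_0$ to $\mu_1$, and all its markings are sets.
\item[(iii)] If the input is rejected, there is no play of $T$ steps from $\mu_0$.
\item[(iv)] In either case, there is a list of $T$ rules whose effects sum to $\mu_1-\mu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By padding, some PSPACE-complete language is decided by a deterministic one-tape machine that stays between the end markers of its input. We let it work on a second track. To accept, it erases that track, returns to the first cell, and enters a new state in which it repeats a step that changes nothing. To reject, it stops.

Control places are pairs (state, cell), and data places are pairs (cell, symbol). Each machine instruction gives one rule for each cell where it can be used. Let $\mu_0$ and $\mu_1$ describe the initial and accepting configurations, and let $T$ exceed the number of configurations. This gives (i)--(iii).

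The two markings differ only in their control places, say $y_0$ and $y_1$. Add a new data place $x_\bot$ and the rule $(y_0,x_\bot\to y_1,x_\bot)$, which is never applicable. This rule together with $T-1$ copies of the idle rule gives (iv).
\end{proof}

Our nets carry out a rule in several steps, and steps of different rules may interleave. The next lemma says when this is harmless. Consider a sequence of events in which a rule may \emph{take} an input, \emph{commit}, or \emph{put} an output. An event may be both a take and a commit. It is a commit of at most one rule, and a commit is never a put.

\begin{lemma}\label{lem:serial}
Suppose that after every prefix of the sequence:
\begin{enumerate}
\item[(i)] each rule has committed at most as often as it has taken each of its inputs, and at least as often as it has put each of its outputs;
\item[(ii)] for each place $z$, the number of takes of $z$ is at most $\mu_0(z)$ plus the number of puts of $z$.
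\end{enumerate}
Then the rules $t_1,t_2,\ldots$, listed in the order of their commits, form a play from $\mu_0$.
\end{lemma}

\begin{proof}
Consider the prefix ending with the $j$th commit, and let $z$ be an input of $t_j$. By (i), this prefix contains at least $|\{i\le j: z\text{ is an input of }t_i\}|$ takes of $z$. Its last event is not a put, so (i) applied one event earlier shows that it contains at most $|\{i<j: z\text{ is an output of }t_i\}|$ puts of $z$. By (ii), the marking obtained after $t_1,\ldots,t_{j-1}$ contains $z$.
\end{proof}

\subsection{Reduction of token games to acyclic CI-nets}

\begin{propn}\label{prop:sets}
Dominance is PSPACE-complete for acyclic, precondition-free CI-nets in which every statement mentions at most three goods.
\end{propn}

\begin{proof}
Take an instance from Lemma~\ref{lem:game}. For each place $z$, introduce goods $z,\bar z$ and the statement
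\begin{equation}\label{eq:refill}
\{u_0\}\pref\{z,\bar z\}.
\end{equation}
For each rule $t=(y,x\to y',x')$, introduce goods $t^1,t^2$ and the statements
\begin{equation}\label{eq:rule}
\{y,x\}\pref\{t^1\},\qquad
\{t^1,\overline{x'}\}\pref\{t^2\},\qquad
\{t^2,\overline{y'}\}\pref\{v_0\}.
\end{equation}
Add set versions of the two chains, in which a primed good holds one of the two copies:
\begin{align*}
&\{u_i\}\pref\{u'_i,u_{i-1}\}, &&\{u'_i\}\pref\{u_{i-1}\} &&(1\le i\le L+1),\\
&\{v_{i-1}\}\pref\{v'_i\}, &&\{v_{i-1},v'_i\}\pref\{v_i\} &&(1\le i\le L).
\end{align*}
The net is acyclic: list the first chain, the goods $z,\bar z$, the goods $t^1$, the goods $t^2$, and the second chain. Let $S_a$ consist of $\mu_0$, all barred goods, and $u_{L+1}$. Let $S_b$ consist of $\mu_1$, all barred goods, and $v_L$.

Suppose the input is accepted. Simulate each step of the play by the three flips \eqref{eq:rule}, followed by \eqref{eq:refill} for $x'$ and $y'$. The last two flips are permitted because the markings are sets. Each step uses two copies of $u_0$ and yields one of $v_0$, so $T$ steps lead from $S_a$ to $S_b$.

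Conversely, suppose $S_a$ dominates $S_b$. Give $z$ and $\bar z$ value $1$, and give $t^1,t^2$ values $2,3$. Give $u_i,u'_i,v_i,v'_i$ values $2^{i+1},2^i,2^{i+2},2^{i+1}$. Every statement preserves value, and $S_a,S_b$ have the same value, so there are no drops.

Regard the first flip in \eqref{eq:rule} as the commit and both takes of $t$, and the other two as its puts. Condition (i) of Lemma~\ref{lem:serial} holds because $t^1,t^2$ are initially absent. The good $\bar z$ is initially present and can never be present twice. Hence \eqref{eq:refill} has been used for $z$ at most as often as $z$ has been put, which gives (ii). Obtaining $v_L$ requires $T$ copies of $v_0$, and thus $T$ commits. So there is a play of $T$ steps, and the input is accepted.
\end{proof}

\subsection{Joins and forks in exchange nets}

Fix $k,c$ with $k\le c\le2k-3$. All flips in this subsection are confined to $c$ copies. Put
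\[
r:=c-k+1,\qquad s:=2k-2-c,\qquad \rho_0:=r+\frac{r(r+1)}{s}.
\]
Then $r,s\ge1$, $k=r+s+1$ and $c=2r+s$. The main case $k=c=3$ has $r=s=1$.

A \emph{port} is half of a statement. An \emph{output port} removes a given quantity of a good, and an \emph{input port} adds one. A \emph{link} from an output port to an input port is the statement that does both. A port may belong to several links.

\begin{definition}[Joins and forks]
A \emph{module} has three goods of its own, $g$, $g_A$ and $g_C$, and three ports
\[
A=\pp{g_A}{r},\qquad B=\pp{g}{s},\qquad C=\pp{g_C}{(r+1)}.
\]
In a \emph{join}, $A$ and $B$ are inputs, $C$ is the output, and the internal statements are
\[
\pp{g_A}{1}\pref\pp{g}{k},\qquad \pp{g}{(k-1)}\pref\pp{g_C}{1}.
\]
In a \emph{fork}, $C$ is the input, $A$ and $B$ are outputs, and the internal statements are
\[
\pp{g_C}{1}\pref\pp{g}{(k-1)},\qquad \pp{g}{k}\pref\pp{g_A}{1}.
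\]
A use of $B$ is \emph{proper} if it moves the multiplicity of $g$ between $r$ and $r+s$.
\end{definition}

\begin{example}
For $k=c=3$, the good $g$ of a join behaves like $b$ in Example~\ref{ex:block}. It moves through $0,3,1$ and gets stuck. A proper use of $B$ then supplies the missing copy, and $g$ continues through $2,0$. Port $B$ could also be used at other times. To penalise this, we will make the second copy of $g$ worth more than the first and the third.
\end{example}

Lemma~\ref{lem:order} describes a module whose port $B$ is used properly, and Lemma~\ref{lem:value} provides the means to enforce proper use. We write $\#A,\#B,\#C$ for the numbers of uses of the ports so far.

\begin{lemma}\label{lem:order}
Consider a sequence without drops in which all uses of $B$ are proper.
\begin{enumerate}
\item[(i)] A join that starts empty always satisfies $\#C\le\#B\le\#A$.
\item[(ii)] A fork that starts with $rm$ copies of $g_A$ and nothing else, where $m\in\{0,1\}$, always satisfies $\#A\le m+\#B$ and $\#B\le\#C$.
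\end{enumerate}
Moreover, with suitable internal flips, an empty join can serve $A,B,C$ in this order and end empty. An empty fork can serve $C,B$ in this order and end with exactly $r$ copies of $g_A$, after which a use of $A$ empties it.
\end{lemma}

\begin{proof}
Let $h$ be the multiplicity of $g$. In a join, adding $k$ requires $h\le r-1$, properly adding $s$ requires $h=r$, and removing $k-1$ requires $h\ge r+s$. These conditions are mutually exclusive. So $h$ follows the cycle
\begin{equation}\label{eq:cycle}
0,\ k,\ 1,\ k+1,\ \ldots,\ r-1,\ c,\ r,\ k-1,\ 0 .
\end{equation}
One round consists of $r$ pairs ``add $k$, remove $k-1$'', then one use of $B$, then one more removal of $k-1$. The $j$th use of $B$ therefore comes after $jr$ copies of $g_A$ have been consumed, which requires $j$ uses of $A$. The $j$th use of $C$ requires $j(r+1)$ copies of $g_C$, and the last of these is produced after the $j$th use of $B$. This proves (i).

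In a fork, adding $k-1$ requires $h\le r$, properly removing $s$ requires $h=k-1$, and removing $k$ requires $h\ge k$. These conditions are again exclusive, and $h$ follows \eqref{eq:cycle} backwards. One round consists of adding $k-1$, one use of $B$, and then $r$ pairs ``add $k-1$, remove $k$''. At most $r\,\#B$ copies of $g_A$ have thus been produced, so $\#A\le m+\#B$. The $j$th use of $B$ comes after $(j-1)(r+1)+1$ copies of $g_C$ have been consumed, which requires $j$ uses of $C$. This proves (ii).

The final assertions follow by running through one round. The goods $g_A,g_C$ then never have more than $r+1\le c$ copies.
\end{proof}

\begin{lemma}\label{lem:value}
Let $\pi_A,\pi_B>0$. Assume $r<\pi_A/\pi_B<\rho_0$ for a join, and $\pi_A/\pi_B>\rho_0$ for a fork. Then the module has a valuation with the following properties.
\begin{enumerate}
\item[(i)] Internal flips preserve it.
\item[(ii)] A use of $A$ changes it by exactly $\pi_A$, and a use of $C$ by exactly $\pi_A+\pi_B$.
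\item[(iii)] A use of $B$ raises the value of a join by at most $\pi_B$, and lowers the value of a fork by at least $\pi_B$. Equality holds exactly for proper uses.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\theta,\lambda>0$ by
\[
\frac{\pi_A}{\pi_B}=r+\frac{r(r+1)}{s\theta},\qquad \pi_B=\lambda s\theta .
\]
Then $\theta>1$ for a join and $\theta<1$ for a fork. Number the $c=2r+s$ possible copies of $g$. Give the first $r$ and the last $r$ weight $\lambda$, and the $s$ middle ones weight $\lambda\theta$. The value of $h$ copies is the total weight of the first $h$.

Any block of $r+s$ or more consecutive copies contains all the middle ones. Hence a change of $g$ by $k-1$ copies changes its value by $\lambda(r+s\theta)$, and a change by $k$ copies changes it by $\lambda(r+1+s\theta)$. Let each copy of $g_C$ have the first of these values, and each copy of $g_A$ the second. This gives (i). It also gives (ii), because
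\[
r\lambda(r+1+s\theta)=\pi_A,\qquad (r+1)\lambda(r+s\theta)=\pi_A+\pi_B .
\]
Finally, the middle block has weight $\pi_B$. Among blocks of $s$ consecutive copies it is the unique heaviest if $\theta>1$, and the unique lightest if $\theta<1$. This gives (iii).
\end{proof}

\subsection{Reduction of token games to exchange nets}

We keep $k,c,r,s$ as above and take an instance from Lemma~\ref{lem:game}. The net $\cin$ consists of
\begin{itemize}
\item two splitting chains $u^Y,u^X$ and two merging chains $v^1,v^2$, all of length $L$;
\item a fork $F_z$ for every place $z$;
\item three joins $J^1_t,J^2_t,J^3_t$ and a fork $F_t$ for every rule $t$;
\item the links in Table~\ref{tab:links}, where a chain good stands for the port with quantity one.
\end{itemize}
The fork $F_z$ plays the part of \eqref{eq:refill}, and the three joins play the part of \eqref{eq:rule}. The extra fork $F_t$ diverts most of the value passing through a rule. This lets us meet the conditions of Lemma~\ref{lem:value} at all modules at once. The prices in the table are used only in the analysis.

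\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
From & To & Event & Price\\
\midrule
$u^Y_0$ & $C(F_y)$ & & $\rho+\eta'$\\
$u^X_0$ & $C(F_x)$ & & $1+\eta$\\
\midrule
$A(F_y)$ & $A(J^1_t)$ & $t$ takes $y$ & $\rho$\\
$A(F_x)$ & $B(J^1_t)$ & $t$ takes $x$ & $1$\\
$C(J^1_t)$ & $C(F_t)$ & $t$ commits & $\rho+1$\\
$B(F_t)$ & $A(J^2_t)$ & & $\rho\eta$\\
$A(F_t)$ & $v^1_0$ & & $\rho+1-\rho\eta$\\
$B(F_{x'})$ & $B(J^2_t)$ & $t$ puts $x'$ & $\eta$\\
$C(J^2_t)$ & $A(J^3_t)$ & & $\rho\eta'$\\
$B(F_{y'})$ & $B(J^3_t)$ & $t$ puts $y'$ & $\eta'$\\
$C(J^3_t)$ & $v^2_0$ & & $(\rho+1)\eta'$\\
\bottomrule
\end{tabular}
\caption{The links. The first two rows are the \emph{supply links}, one for every $y\in Y$ and every $x\in X$. The other nine are present for every rule $t=(y,x\to y',x')$.}
\label{tab:links}
\end{table}

All quantities are at most $k$. The modules are internally acyclic, and every link goes forward in the order: splitting chains, place forks, $J^1_t$, $F_t$, $J^2_t$, $J^3_t$, merging chains. So $\cin$ is an exchange net, and it can be built in polynomial time.

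For a set $\mu$ of places, let $[\mu]$ consist of $r$ copies of the good $g_A$ of $F_z$ for each $z\in\mu$. Put
\[
M_a:=[\mu_0]+\{u^Y_L,u^X_L\},\qquad M_b:=[\mu_1]+\{v^1_L,v^2_L\}.
\]
Proposition~\ref{prop:main} follows from the next two lemmas, together with Proposition~\ref{prop:cap}.

\begin{lemma}\label{lem:complete}
If the input is accepted, then $M_a\seq{\cin,c}M_b$. In either case, $M_b-M_a$ is a sum of effects of statements of $\cin$, with repetitions allowed.
\end{lemma}

\begin{proof}
Suppose the modules hold $[\mu]$, and $t=(y,x\to y',x')$ leads from the set $\mu$ to the set $\mu'$. Use the nine links of $t$ once each, in the order of Table~\ref{tab:links}. Just before each put, use the supply link of the place concerned. The fork of that place is empty at that moment, because both takes have occurred and $\mu'$ is a set.

Each join is then used in the order $A,B,C$, the fork $F_t$ in the order $C,B,A$, and the empty forks $F_{x'},F_{y'}$ in the order $C,B$. By Lemma~\ref{lem:order}, internal flips can be inserted to make this a confined sequence. Its effect is to replace $[\mu]$ by $[\mu']$, to consume one copy each of $u^Y_0,u^X_0$, and to produce one copy each of $v^1_0,v^2_0$. Simulating the $T$ steps of the play, and running the chains as needed, leads from $M_a$ to $M_b$.

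The statements used for $t$, counted with repetitions, do not depend on $\mu$, and their total effect is defined whether or not $t$ is applicable. Summing over the list in Lemma~\ref{lem:game}(iv), and adding the chain statements, gives the second assertion.
\end{proof}

\begin{lemma}\label{lem:sound}
If $M_a\seq{\cin,c}M_b$, then the input is accepted.
\end{lemma}

\begin{proof}
Fix $\rho$ with $r<\rho<\rho_0$, let $\eta>0$ be small, and put $\eta'=(\rho+1)\eta/\rho$. In Table~\ref{tab:links}, all links at the same port have the same price. In every module, the price at $C$ is the sum of the prices $\pi_A$ at $A$ and $\pi_B$ at $B$. Every join has $\pi_A/\pi_B=\rho$. For the forks $F_y$, $F_x$ and $F_t$ this ratio is
\[
\frac{\rho}{\eta'},\qquad \frac1\eta,\qquad \frac{\rho+1-\rho\eta}{\rho\eta},
\]
and all three exceed $\rho_0$ when $\eta$ is small enough. Value each module by Lemma~\ref{lem:value}. In each chain, let a copy of the good with index $i$ be worth $2^i$ times the price of the links at the good with index $0$. Call the resulting valuation $\Phi$.

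Chain flips and internal flips preserve $\Phi$. A link removes at least its price at one end and adds at most its price at the other. So no confined flip increases $\Phi$, and a flip with an improper use of a port $B$ decreases it.

By Lemma~\ref{lem:game}(i), $\Phi([\mu_0])=\Phi([\mu_1])$. The prices at the two splitting chains sum to $\rho+1+\eta+\eta'$. So do the prices at the two merging chains, since $\rho\eta'=(\rho+1)\eta$. Hence $\Phi(M_a)=\Phi(M_b)$. A confined sequence from $M_a$ to $M_b$ therefore has no drops, and all its uses of ports $B$ are proper.

Now Lemma~\ref{lem:order} applies to every module. For every rule $t$, after every prefix,
\begin{align*}
\#C(J^3_t)&\le\underbrace{\#B(J^3_t)}_{\text{puts of }y'}
\le\#A(J^3_t)=\#C(J^2_t)
\le\underbrace{\#B(J^2_t)}_{\text{puts of }x'}
\le\#A(J^2_t)=\#B(F_t)\\
&\le\underbrace{\#C(F_t)=\#C(J^1_t)}_{\text{commits}}
\le\underbrace{\#B(J^1_t)}_{\text{takes of }x}
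\le\underbrace{\#A(J^1_t)}_{\text{takes of }y}.
\end{align*}
This gives condition (i) of Lemma~\ref{lem:serial}. Condition (ii) is the inequality $\#A(F_z)\le\mu_0(z)+\#B(F_z)$. So the commits form a play from $\mu_0$.

Producing $v^2_L$ requires $\sum_t\#C(J^3_t)\ge T$. The play thus has at least $T$ steps, and the input is accepted by Lemma~\ref{lem:game}(iii).
\end{proof}

\begin{propn}\label{prop:main}
For all $k,c$ with $3\le c\le2k-3$, the problem $\Dom(k,c)$ is PSPACE-complete. It remains so on instances in which $M_a\seq{\cin}M_b$ holds and $M_\cin(o)\le2k-2$ for every good $o$.
\end{propn}

\begin{proof}
If $k>c$, replace $k$ by $c$, which is possible because $c\le2c-3$. Lemmas~\ref{lem:complete} and~\ref{lem:sound} then give hardness. The second part of Lemma~\ref{lem:complete} and Proposition~\ref{prop:cap} give $M_a\seq{\cin}M_b$ for every input. Finally, $M_\cin$ equals $2k-2$ on the goods $g$, is at most $r+1$ on the goods $g_A,g_C$, and is at most $2$ on chain goods.
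\end{proof}

Bounding the pathwidth of the undirected dependency graph by a sufficiently large constant does not avoid this hardness. The machine of Lemma~\ref{lem:game} is fixed, so each tape cell accounts for a bounded number of modules; we assign $x_\bot$ and its rule to the first cell. Links between modules stay within one cell or two adjacent cells. After deleting the four chain goods with index $0$, only this structure and four paths remain.

\section{Choosing the confining multi-set}
\label{sec:choose}

We can now describe how the complexity depends on the number of copies allowed.

\begin{corollary}\label{cor:class}
The problem $\Dom(k,c)$ is
\begin{itemize}
\item in P if $k=1$ or $c=1$;
\item PSPACE-complete if $3\le c\le2k-3$;
\item NP-complete if $k\ge2$ and $c\ge2k-1$.
\end{itemize}
In the remaining cases, where $k\ge2$ and $c\in\{2,2k-2\}$, it is NP-hard and in PSPACE.
\end{corollary}

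\begin{proof}
We always have $M_\cin(o)\le2k-1$. If $c=1$, statements with a quantity above one can be deleted. Now apply Corollary~\ref{cor:np} and Proposition~\ref{prop:main}.
\end{proof}

Measured against $M_\cin$, a shortage of one copy already gives hardness.

\begin{corollary}\label{cor:one}
Let $c\ge3$ be odd. Consider exchange nets with $M_\cin(o)\le c+1$ for every good, and pairs $M_a,M_b$ with multiplicities at most $c$. Then $c+1$ copies of each good capture the net for every such pair, and deciding $M_a\seq{\cin,c+1}M_b$ is in NP. Deciding $M_a\seq{\cin,c}M_b$ is PSPACE-complete, and so is deciding whether $c$ copies capture the net for the pair.
\end{corollary}

\begin{proof}
The assertions about $c+1$ copies are Proposition~\ref{prop:cap} and Corollary~\ref{cor:np}. For hardness, apply Proposition~\ref{prop:main} with $k=(c+3)/2$. On its instances unconfined dominance holds, so $c$ copies capture the net for the pair exactly when $M_a\seq{\cin,c}M_b$. Capture can be decided in PSPACE by testing both relations.
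\end{proof}

Diller and Hunter mention that a confining multi-set could be found by iteration. For exchange nets, a procedure that raises the bound one copy at a time may have to answer a PSPACE-complete question one step before it reaches a conclusive question in NP. Starting from a multi-set that contains $M_\cin$, $M_a$ and $M_b$ avoids this.

\section{Conclusion \& future work}
\label{sec:conc}

Among exchange nets, the tractability of SCI-nets extends to unit quantities and no further, unless $\mathrm P=\mathrm{NP}$. Quantity two gives NP-hardness, and quantity three under confinement gives PSPACE-hardness. The multi-set $M_\cin$ marks the boundary: at or above it confinement is harmless, while one copy below it confined dominance is already PSPACE-complete.

We have not determined the complexity of $\Dom(2,2)$, or more generally of $\Dom(k,2k-2)$ for $k\ge2$. Our modules rely on the fact that adding $k$ copies and removing $k-1$ must eventually get stuck, and with $2k-2$ copies this no longer happens.

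It would also be useful to know what happens when the dependency graph is a directed path, with several statements allowed between neighbouring goods. For nets with cycles, one can ask whether the same restrictions on statements leave c-consistency, the confined version of satisfiability in \cite{DH}, PSPACE-hard. Our reduction does not answer this, because it depends on a prescribed initial multi-set.

\begin{thebibliography}{99}

\bibitem{ALP}
M.~Ad\'e, R.~Lauwereins and J.~A. Peperstraete.
Data memory minimisation for synchronous data flow graphs emulated on DSP-FPGA targets.
In \emph{Proc.\ Design Automation Conference}, 1997.

\bibitem{CP}
C.~Boutilier, R.~I. Brafman, C.~Domshlak, H.~H. Hoos and D.~Poole.
CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements.
\emph{Journal of Artificial Intelligence Research} 21, 2004.

\bibitem{BEL}
S.~Bouveret, U.~Endriss and J.~Lang.
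Conditional importance networks: a graphical language for representing ordinal, monotonic preferences over sets of goods.
In \emph{Proc.\ IJCAI}, 2009.

\bibitem{CEP}
A.~Cheng, J.~Esparza and J.~Palsberg.
Complexity results for 1-safe nets.
\emph{Theoretical Computer Science} 147, 1995.

\bibitem{DH}
M.~Diller and A.~Hunter.
Encoding monotonic multi-set preferences using CI-nets: preliminary report.
arXiv:1611.02885, 2016.

\bibitem{FJ}
J.~Fearnley and M.~Jurdzi\'nski.
Reachability in two-clock timed automata is PSPACE-complete.
\emph{Information and Computation} 243, 2015.

\bibitem{JLL}
N.~D. Jones, L.~H. Landweber and Y.~E. Lien.
Complexity of some problems in Petri nets.
\emph{Theoretical Computer Science} 4, 1977.

\bibitem{MW}
E.~W. Mayr and J.~Weihmann.
Completeness results for generalized communication-free Petri nets with arbitrary edge multiplicities.
In \emph{Proc.\ Reachability Problems}, 2013.

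\bibitem{Murata}
T.~Murata.
Petri nets: properties, analysis and applications.
\emph{Proceedings of the IEEE} 77, 1989.

\bibitem{OneState}
\emph{Reachability with one bounded counter is PSPACE-complete with one state}.
Preprint, arXiv:2612.41091.

\bibitem{Sch}
Ph.~Schnoebelen.
Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets.
In \emph{Proc.\ MFCS}, 2010.

\bibitem{Stewart}
I.~A. Stewart.
Reachability in some classes of acyclic Petri nets.
\emph{Fundamenta Informaticae} 23, 1995.

\bibitem{Tovey}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics} 8, 1984.

\end{thebibliography}
\end{document}
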